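# How Much Can Drivers Gain from Price Cycles?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Ma and Wierman showed that the price cycles created by ridesharing drivers logging off together lower the drivers' total payoff, provided rider values are regular and the market is dense. We determine how badly this can fail without regularity. Our yardstick is the ironing gap, the extra revenue from serving the same number of riders at two prices instead of one. Suppose steady-state idling and pick-up costs are negligible relative to this gap, and prices rise and fall equally fast. Then the supremum of the share that drivers gain in an equilibrium cycle is $(e-2)/(4e-2)$ under the pricing policy of Yu, Ma and Wierman, and $(1-\ln 2)/2$ over all sawtooth cycles. It is $1/2$ if the price may fall along any path. We give the tight constants for all rates of price adjustment. We also construct a market in which one of the recommended price floors creates a profitable equilibrium cycle where none existed.

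## 1 Introduction

Ridesharing drivers sometimes turn off their apps together, wait for the price to surge, and then return. Schröder et al. [2020] find price patterns consistent with this behavior in several cities. Yu, Ma and Wierman [2022], henceforth YMW, show that the resulting *price cycles* can be equilibria, and they reach two reassuring conclusions. In dense markets the cycles hurt the drivers themselves, and a suitable price floor rules the cycles out.

The first conclusion assumes a regular distribution of rider values. Regularity can fail when a few urgent travelers share a market with many price-sensitive ones, as may happen at an airport. This raises three questions:

(i) *How much can drivers gain from an equilibrium cycle when values are not regular?*

(ii) *How does the answer depend on the platform's pricing policy?*

(iii) *Can a price floor make cycles more attractive to drivers?*

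The difficulty is that a cycle must enforce itself. A lucrative surge tempts each driver to refuse cheap trips and wait for the next one. Only the cost of waiting deters her, and that same cost consumes the drivers' gain.

### 1.1 Contributions

**The Model.** We use YMW's continuous time, non-atomic model. In each period of a cycle, all drivers are offline while the price rises, and then online while it falls or stays constant. Let $G$ be the drivers' gain per unit of time over the socially optimal steady state. Let $\Delta$ be the ironing gap, and $k^*$ the steady-state cost of idling and pick-ups. Let $m$ be the ratio of the maximum rates of price increase and decrease.

**Main Results.** For three nested classes of equilibrium cycles, we find the supremum of $G/\Delta$ in the limit $k^*/\Delta\to0$.

| Class of cycles | Tight constant | At $m=1$ |
|---|---|---|
| Arbitrary non-increasing price while online | $1/2$ | $50\%$ |
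| Price always moves at its maximum rate | $\kappa(m)$ | $15.3\%$ |
| Price follows YMW's policy | $\gamma(m)$ | $8.1\%$ |

Here
$$
\kappa(m)=\begin{cases}\frac{m}{1+m}-\frac12\ln(1+m),& m\le1,\\[2pt] \frac12(1-\ln2),& m\ge1,\end{cases}
\qquad
\gamma(m)=\frac{e^m-1-m}{2m(2e^m-1)}.
$$

The upper bounds hold at every density, with error terms controlled by $k^*$ (Theorem 4.1). The matching examples satisfy YMW's density condition, and they can multiply the drivers' payoff by any factor (Theorem 4.2).

We then give a market in which every cycle under YMW's policy hurts drivers. After a floor from YMW's recommended range is imposed, one of their own threshold strategies sustains a profitable equilibrium cycle (Theorem 5.1).

### 1.2 Related Work

The closest work is YMW. We take from it the model, the pricing policy, the threshold strategies, and the differential equation for continuation payoffs. Schröder et al. [2020] study artificial shortages through a two-player game and simulations. Tripathy et al. [2023] and Bai et al. [2023] analyze when provider collusion pays in other stylized models. We know of no earlier tight bound on the gain from an equilibrium cycle.

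Ironing is due to Myerson [1981], and Bulow and Roberts [1989] interpret it in terms of revenue curves. Chen et al. [2017] apply it to ridesharing with a platform that randomizes its prices. In our setting the drivers induce the price dispersion. The idea that waiting dissipates rents is classical [Barzel, 1974]. Our bounds measure how much dissipation a cycle requires.

## 2 Model & Preliminaries

Drivers and riders arrive at rates $\lambda_d<\lambda_r$. Their costs of time are $c_d>0$ and $c_r\ge0$. With $n$ drivers online, a pick-up takes time $\eta(n)=\tau n^{-\alpha}$, where $\tau,\alpha>0$.

Rider values are non-negative with finite mean. Their distribution function $F$ is continuous, and strictly increasing on its support, which is an interval. Write $D(v)=\lambda_r(1-F(v))$.

At price $p$, riders face the *effective cost* $v=p+c_r\eta(n)$ and request trips at rate $D(v)$. Each trip goes to a uniformly random online driver, who earns $p-c_d\eta(n)$ and leaves. As in YMW, no trips are served when $n=0$, and a lone driver gains nothing by going online then.

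### 2.1 Steady States and the Ironing Gap

Define $v^*$ by $D(v^*)=\lambda_d$. The socially optimal steady state (SOSS) is
$$
n^*=\Big(\frac{\alpha\tau\lambda_d(c_r+c_d)}{c_d}\Big)^{1/(1+\alpha)},\qquad p^*=v^*-c_r\eta^*,
$$
where $\eta^*=\eta(n^*)$ [YMW, Proposition 2.2]. The drivers' total payoff rate there is
$$
U^*=\lambda_dv^*-k^*,\qquad k^*=\lambda_d(c_r+c_d)\eta^*+c_dn^*.
$$

Let $\hat R$ be the least concave function lying above all points $(D(v),vD(v))$. The *ironing gap* is
$$
\Delta=\hat R(\lambda_d)-\lambda_dv^*\ge0.
$$
Scaling both arrival rates by $K$ scales $\Delta$ by $K$ and $k^*$ by $K^{1/(1+\alpha)}$. So if $\Delta>0$, the ratio $k^*/\Delta$ is small in dense markets.

A supporting line of $\hat R$ at $\lambda_d$ gives a number $\mu$ such that
$$
(v-v^*)D(v)\le\Delta+\mu(\lambda_d-D(v))\quad\text{for all }v. \tag{1}
$$
We may take $\mu\ge0$. If (1) holds with $\mu<0$, it holds with $\mu=0$ for $v>v^*$, and its left side is non-positive for $v\le v^*$.

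### 2.2 Platform Pricing

Prices obey $-\ell_-\le\dot p\le\ell_+$, and $m=\ell_+/\ell_-$. Consider the trajectories of $\dot n=\lambda_d-D(p+c_r\eta(n))$ that end at the SOSS with $\dot p=\ell_+$ and with $\dot p=-\ell_-$. Call them $C_+$ and $C_-$. They are the graphs of functions $n_+(p)$ for $p<p^*$ and $n_-(p)$ for $p>p^*$. The curve $C_-$ stops if it reaches $n=0$.

YMW's policy $\pi$ raises the price at rate $\ell_+$ below these curves and on $C_+$. It lowers the price at rate $\ell_-$ above them and on $C_-$.

Whenever $v=v^*$ we have $\dot v=\dot p$. So $v$ can cross $v^*$ only upward along $C_+$ and only downward along $C_-$. Both curves end at $v^*$, hence $v<v^*$ on $C_+$ and $v>v^*$ on $C_-$. It follows that
$$
n_-<n^*<n_+. \tag{2}
$$

## 3 Stable Price Cycles

Under YMW's *threshold strategy* $\sigma_{\bar p,\underline p}$, a driver is online if $p\ge\bar p$, or if $p>\underline p$ and the price is not rising. Otherwise she is offline. Let $N(t)$ count all waiting drivers, online or not.

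**Definition 3.1.** A *cycle* is a continuous periodic path $(p,N)$, with $N>0$ and $p$ piecewise smooth, whose period $[t_0,t_2)$ has two phases.

- On $[t_0,t_1)$, all drivers are offline, the trip rate is $q=0$, and the price rises to $\bar p$.
- On $[t_1,t_2)$, all drivers are online, $q=D(p+c_r\eta(N))$, and the price is non-increasing.

Throughout, $\dot N=\lambda_d-q$. The cycle is *stable* if no driver can ever gain by changing when she is online. It is a *sawtooth* if $\dot p=\ell_+$ in the first phase and $\dot p=-\ell_-$ in the second. A *$\pi$-cycle* is a sawtooth generated by $\pi$.

YMW's stable price cycles are the stable $\pi$-cycles. Write $\rho=q/N$ for the dispatch rate, $\psi=p-c_d\eta(N)$ for the net payoff from a trip, and $\langle\cdot\rangle$ for the average over a period. The drivers' payoff rate and gain are
$$
U=\langle q\psi-c_dN\rangle,\qquad G=U-U^*.
$$

YMW's Theorem 4.3 says that $G<0$ in every stable $\pi$-cycle if $1/(1-F)$ is convex and
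$$
D(p^*-c_d\eta^*)/\lambda_d<1+1/m. \tag{3}
$$
The first hypothesis is regularity, which implies $\Delta=0$. The second is their density condition.

**Lemma 3.2.** *Every cycle has a time $t^*\in[t_1,t_2)$ such that $v>v^*$ on $[t_1,t^*)$ and $v\le v^*$ on $[t^*,t_2)$. The rate $q$ is non-decreasing on $[t_0,t^*]$. The number of drivers is smallest at $t_0$ and largest at $t^*$.*

*Proof.* While drivers are online and $v>v^*$, $N$ increases, so $v$ is non-increasing. Hence $v$ cannot rise from $v^*$ to a higher value. Periodicity forces $v<v^*$ at some time. The claims follow. ∎

Let $u(t)$ be the continuation payoff of a driver who follows the cycle. Let $\tilde u(t)$ be the same payoff without her pick-up cost. They are the periodic solutions of
$$
\dot u=c_d-\rho(\psi-u),\qquad \dot{\tilde u}=c_d-\rho(p-\tilde u).
$$
Integrating $\frac{d}{dt}(N\tilde u)=\lambda_d\tilde u+c_dN-qp$ over a period gives
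$$
\lambda_d\langle\tilde u\rangle=\langle qp-c_dN\rangle>U. \tag{4}
$$
Let $S(t)=\exp(-\int_{t_0}^t\rho)$ be the probability that a driver present at $t_0$ is still waiting at $t$.

**Lemma 3.3.** *In a stable cycle, $u(t_0)\le\psi(t_0)$, and $\tilde u\le p$ on $[t_1,t_2]$. Conversely, a cycle with $N\ge n^*$ and $u(t_0)\le\psi(t_0)$ is stable.*

The converse adapts an argument from the proof of YMW's Theorem 4.2.

*Proof.* If $u(t_2)>\psi(t_2)$, then $\dot u>c_d$ just before $t_2$, so waiting offline until $t_2$ is profitable. This proves the first claim. By Lemma 3.2, no pick-up costs more than $c_d\eta(N(t_0))$, so $\tilde u(t_2)\le p(t_2)$. A driver waiting at $t\in[t_1,t_2]$ either receives a price at most $p(t)$ or reaches $t_2$. Thus $\tilde u(t)\le p(t)$.

Conversely, $N\ge n^*$ gives $\dot\psi\le c_d\alpha\tau N^{-\alpha-1}\lambda_d\le c_d$ in the online phase. So $S\cdot(\psi-u)$ is non-increasing there. It is non-negative at $t_2$, hence $\psi\ge u$ throughout the phase.

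Now let a deviator be online with probability $\sigma(t)$, and let $S_\sigma$ be her probability of still waiting. Then
$$
\tfrac{d}{dt}(S_\sigma u)\le -S_\sigma(\sigma\rho\psi-c_d).
$$
If her expected wait is finite, integration shows that her payoff is at most $u$. Otherwise her payoff is $-\infty$. ∎

**Example 3.4.** This limiting case illustrates the trade-off. Let $\lambda_d=\ell_\pm=1$ and ignore pick-ups. One rider per unit of time has value $v^*+1$, and a large crowd has value $v^*$, so $\Delta=1$.

Drivers stay offline for one unit of time. They then serve the high-value riders for one unit while the price falls back to $v^*$, where the crowd clears the backlog. A driver present at $t_0$ expects a surcharge of $1/e$ and a wait of $2-1/e$. Stability therefore needs $c_d\ge1/(2e-1)$. At this cost,
$$
G=\tfrac12\big(\tfrac12-\tfrac32c_d\big)=\frac{e-2}{4e-2}=\gamma(1).
$$

## 4 Profitability of Stable Price Cycles

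Our first theorem shows that Example 3.4 is essentially the best case for drivers under $\pi$ when $m=1$. It also bounds their gain under other policies.

**Theorem 4.1.** *In every market:*

*(a) every stable cycle has $G<\Delta/2+k^*$;*

*(b) every stable sawtooth has $G<\kappa(m)\Delta+k^*$;*

*(c) every stable $\pi$-cycle has $G\le\gamma(m)\Delta+C_m(\sqrt{\Delta k^*}+k^*)$, where $C_m$ depends only on $m$.*

None of the three leading constants can be lowered, even under YMW's density condition.

**Theorem 4.2.** *Fix $\ell_+,\ell_-,\alpha,c_r,\epsilon>0$ and one of the three classes in Theorem 4.1. Let $\beta\in\{1/2,\kappa(m),\gamma(m)\}$ be its constant. There is a market satisfying (3), with a stable cycle in that class, such that*
$$
G\ge(\beta-\epsilon)\Delta,\qquad k^*\le\epsilon\Delta,\qquad 0<U^*\le\epsilon U.
$$
*The cycle is generated by a threshold strategy and a pricing policy that depends only on $(p,n)$ and obeys the rate limits. In case (c), the policy is $\pi$.*

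### 4.1 Arbitrary Cycles

If $\bar p\le v^*$, then $U<\lambda_dv^*$, so $G<k^*$ and Theorem 4.1 holds. In proving it we therefore assume $\bar p>v^*$. Then $t^*>t_1$ and $v(t^*)=v^*$. Put
$$
p^\circ=p(t^*)\le v^*,\qquad \Gamma=\lambda_d\langle\tilde u-p^\circ\rangle.
$$
By (4), $G<\Gamma+k^*$, so it suffices to bound $\Gamma$.

Since $N$ peaks at $t^*$, we have $p-p^\circ\le v-v^*$ in the online phase. Hence (1) gives
$$
q(p-p^\circ)\le\Delta+\mu(\lambda_d-q)\quad\text{at all times.} \tag{5}
$$

*Proof of Theorem 4.1(a).* Since $\langle q\rangle=\lambda_d$, (4) and (5) give $\Gamma\le\Delta-c_d\langle N\rangle$. We show that also $\Gamma\le c_d\langle N\rangle$.

Let $z=c_dN-\lambda_d(\tilde u-p^\circ)$. By Lemma 3.3, $z>0$ on $[t^*,t_2]$. It is constant in the offline phase, so it is positive there too. On $[t_1,t^*]$,
$$
\tfrac{d}{dt}(Sz)=S\rho\,\big[\lambda_d(p-p^\circ)-2c_dN\big].
$$
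The bracket is non-increasing, so $Sz$ attains its minimum at an endpoint. Thus $z>0$ everywhere. Averaging gives $\Gamma\le c_d\langle N\rangle$, and hence $2\Gamma\le\Delta$. ∎

### 4.2 Sawtooth Cycles

We first change units. Measure time from $t_0$ in units of $t^*-t_0$, and drivers in units of $\lambda_d(t^*-t_0)$. Measure prices and $\tilde u$ from $p^\circ$ in units of $\ell_-(t^*-t_0)$. The unit of payoff rate is then $\Pi=\lambda_d\ell_-(t^*-t_0)$. Put
$$
c=c_d/\ell_-,\qquad\delta=\Delta/\Pi,\qquad\nu=\mu\lambda_d/\Pi.
$$

The period becomes $[0,1+L]$ for some $L>0$. Drivers come online at time $s=s_0(1+L)<1$, where $s_0=1/(1+m)$. From then on the price is $1-t$.

Write $y=1-q$ and $N_0=N(0)$, and let $B=\int_0^1y\ge s$ be the backlog. Inequality (5) becomes
$$
(1-t)q\le\delta+\nu y. \tag{6}
$$
On $[1,1+L]$ we have $q\ge1$ and $\int(q-1)=B$. Integrating (6) over this interval gives
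$$
\nu B\le L(\delta+L/2+B). \tag{7}
$$

For $t\le1$, let $w(t)=\int_t^1S(x)\,dx/S(t)$. This is the expected wait, up to time 1, of a driver present at $t$. With $M(t)=\int_0^t dx/S(x)$, define
$$
w=w(0),\qquad \bar w=\int_0^1w(t)\,dt=\int_0^1SM,\qquad\theta=\bar w/w,\qquad g=\tfrac12-\theta.
$$
The next lemma reduces the problem to this ratio of waiting times.

**Lemma 4.3.** *In a stable sawtooth, $\Gamma\le\Pi\,(g-L/2)$.*

*Proof.* Each unit of waiting costs $c$ and lowers the eventual price by one. So for $t\le1$,
$$
\tilde u(t)=1-t-(1+c)w(t)+\tilde u(1)S(1)/S(t). \tag{8}
$$
It follows that
$$
\int_0^1\tilde u-\theta\tilde u(0)=g+\tilde u(1)S(1)(M(1)-\theta).
$$
We have $\theta\le M(1)$. Lemma 3.3 gives $\tilde u(t)\le1-t$ on $[1,1+L]$, so $\tilde u(1)\le0$ and $\tilde u(0)\le-L$. Therefore
$$
\int_0^{1+L}\tilde u\le g-\theta L-L^2/2=(1+L)(g-L/2).\qquad∎
$$

**Lemma 4.4.** *Let $r=\sup_{[0,1]}(1-t)q(t)$ and $\kappa=\kappa(m)$. Then $2\theta\ge e^{-2\kappa r}$. In particular, $g\le\kappa r$.*

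*Proof.* From $(N/S)'=1/S$ we get $N=S(N_0+M)$. Let $A=SM=N-N_0S$, which counts the waiting drivers who arrived after time 0. Then $A'=1-\tilde q$, where $\tilde q=qA/N\le q$. With $h=(1-t)\tilde q$, this gives $2\bar w=1-2\int_0^1h$.

To bound $w$, let $K(t)=\int_0^t(x-A(x))x^{-2}dx$. We have $M(t)=t$ on $[0,s]$, and
$$
M'/M=1/A\ge 2/t-A/t^2.
$$
Hence $M\ge te^{K}$, and so
$$
S=A/M\le(A/t)e^{-K}=(te^{-K})'.
$$
Thus $w\le e^{-K(1)}$. Exchanging the order of integration gives $K(1)=\int_0^1h/t$. Consequently
$$
2\theta\ge\Big(1-2\int_0^1h\Big)\exp\Big(\int_0^1\frac ht\Big). \tag{9}
$$

The function $h$ vanishes on $[0,s)$ and is at most $\min(r,1-t)$. For a fixed value of $\int h$, the right side of (9) is smallest when $h=\min(r,1-t)\mathbf 1_{[a,1]}$ for some $a\ge s$. We may assume $r\le1-a$, since lowering $r$ to $1-a$ leaves this function unchanged and strengthens the claim. Evaluating (9) then gives $\ln2\theta\ge f(a)$, where
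$$
f(x)=\ln\big((1-r)^2+2rx\big)-(1-r)\ln(1-r)-r\ln x-r.
$$

The weighted AM–GM inequality says $(1-r)^2+2rx\ge(1-r)^{1-r}(2x)^r$. So $f(x)\ge-r(1-\ln2)$ for all $x>0$. This settles the case $m\ge1$.

If $m<1$, then $a\ge s_0>1/2$. On $[1/2,a]$ we have $(1-r)^2+2rx\le1$, so $f'(x)\ge2r-r/x$. Integrating from $1/2$,
$$
f(a)\ge-r(2-2a+\ln a)\ge-r(2-2s_0+\ln s_0)=-2\kappa r.\qquad∎
$$

We also need the following estimate, proved in Appendix A.

**Lemma 4.5.** $g\le B/2$.

*Proof of Theorem 4.1(b).* By Lemma 4.3, it suffices to rule out
$$
g>\kappa\delta+L/2. \tag{10}
$$
Assume (10). Since $g\le\kappa r<\kappa$, we have $\delta<1$. Combining (6) with $(1-t)q\le1-y$ gives
$$
r\le\frac{\delta+\nu}{1+\nu}\le\delta+\nu(1-\delta).
$$
Lemma 4.4 and (10) now give $L<2\kappa\nu(1-\delta)$. So $\nu>0$, and (7) yields
$$
B<2\kappa(1-\delta)(\delta+L/2+B). \tag{11}
$$

By (10) and Lemma 4.5, $2\kappa\delta+L<B$. Also $2\kappa<1/3$. Thus (11) gives $1<(1-\delta)(1+2\kappa)$, so $\delta<1/4$. Using $L<B$ in (11) then gives $B<\frac13(\frac3{16}+\frac32B)$, so $B<1/8$.

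Finally, integrate (6) over $[0,1]$ and apply (7):
$$
\tfrac38<\tfrac12-B\le\delta+\nu B<\tfrac14+\tfrac18\big(\tfrac14+\tfrac3{16}\big)<\tfrac38.
$$
This is a contradiction. ∎

Part (c) uses one more fact. The policy $\pi$ raises the price only to levels from which at most $n^*$ drivers accumulate on the way down. In a dense market this forces a shape close to Example 3.4. The proof is in Appendix B.

### 4.3 Matching Examples

*Proof of Theorem 4.2.* Set $\lambda_d=1$, and fix $v^*>0$ and a small $\zeta>0$. We describe a template without pick-up times, realize it as an exact stable cycle for small $\tau$, and then choose three templates.

**Templates.** A template consists of two functions.

- A demand profile $\phi\ge0$ on $[0,\infty)$. It is Lipschitz, non-increasing and compactly supported, with $\phi(0)=1$.
- A surcharge $P$ on $[t_1,T_0]$, where $t_1=1/\ell_+$. It is piecewise linear, decreases from 1 to 0, and ends with slope $-\ell_-$.

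Let $\hat q=0$ on $[0,t_1)$ and $\hat q=\phi(P)$ afterwards. Put $\hat N(t)=\zeta+\int_0^t(1-\hat q)$ and $\hat S(t)=\exp(-\int_0^t\hat q/\hat N)$. A driver present at time 0 has expected surcharge and wait
$$
J=\int_{t_1}^{T_0}P\hat S\hat q/\hat N,\qquad W=\int_0^{T_0}\hat S.
$$
Choose $c_d=(1+\zeta)J/W$, and let
$$
\hat G=\frac1{T_0}\int_0^{T_0}(\hat qP-c_d\hat N).
$$

**The market.** Let $\tau\to0$, so that $n^*,\eta^*,k^*\to0$. Put $\xi=(n^*)^2$, $b=c_r\eta^*/4$ and $v_1=p^*-c_d\eta^*$. For $x\ge0$, set
$$
D(v^*+x)=\phi(x)/(1+\xi x).
$$
Below $v^*$, interpolate linearly through $D(v_1)=1+\xi$ and $D(v_1-b)=\lambda_r=1+b^{-2}$. Keep $D$ constant below $v_1-b$. Then (3) holds for small $\tau$, and $\Delta\le\sup_x x\phi(x)$.

**The cycle.** Start the online phase with $N(t_1)=\zeta+t_1$ and $p=v^*+P$. After $T_0$, keep lowering the price at rate $\ell_-$. Let $t_2$ be the first time after $T_0$ at which
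$$
N(t)=\zeta-(t-T_0)/m.
$$
An offline phase starting at $t_2$, with $\dot p=\ell_+$, returns exactly to the starting state.

We claim that $t_2$ comes before the price reaches $v_1-3b$. Until the earlier of these two events, $N\ge\zeta/2$, so $c_r\eta(N)\le b$ for small $\tau$. At prices in $[v_1-3b,v_1-2b]$ we therefore have $\dot N=-b^{-2}$. Crossing this interval would remove $1/(b\ell_-)\to\infty$ drivers, which proves the claim.

Thus $t_2\to T_0$, and a bounded mass of drivers is served after $T_0$ at prices tending to $v^*$. On $[t_1,T_0]$, $q\to\hat q$ uniformly. Hence $G\to\hat G$.

**Stability.** Over one period,
$$
(1-S(t_2))(\tilde u(t_0)-v^*)=\int_{t_0}^{t_2}S\,\big(\rho(p-v^*)-c_d\big)\;\to\;J-c_dW=-\zeta J.
$$
So $u(t_0)\le v^*-\zeta J/2$ for small $\tau$, while $\psi(t_0)\to v^*$. Also $N\ge\zeta/2>n^*$. By Lemma 3.3, the cycle is stable.

**The switching curves.** By (2), the online phase lies above $C_-$. Now follow $C_+$ backward from the SOSS to the price $v_1-3b$. As long as $n\le(4/3)^{1/\alpha}n^*$, we have $c_r\eta(n)\ge3b$, so demand is at most $1+\xi$. Thus $n\le n^*+O(\xi)$, and the condition on $n$ persists. So the online phase also lies above $C_+$.

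**Case (c).** Let $P$ have slope $-\ell_-$. Let $\phi=1$ on $[0,1+\zeta]$, falling linearly to zero at $1+2\zeta$. Then $\Delta\le1+2\zeta$.

Follow $C_-$ backward from the SOSS to the price $v^*+1$. As long as $n\ge n^*/2$, the effective cost is at most $v^*+1+\zeta$ for small $\tau$, so $|\dot n|\le2\xi$. Thus $n\ge n^*-O(\xi)$, and the condition persists. So $\pi$ raises the price throughout the offline phase, and we have a $\pi$-cycle.

As $\zeta\to0$, we get $\hat N\to t_1$ in the online phase, which lasts $mt_1$. Hence
$$
J\to J_0=1-\frac{1-e^{-m}}m,\qquad W\to t_1(2-e^{-m}),
$$
$$
\hat G\to\frac1{1+m}\Big(\frac m2-\frac{(m+\frac12)J_0}{2-e^{-m}}\Big)=\gamma(m).
$$

**Case (a).** Use the same $\phi$. Modify $\pi$ so that it lowers prices above $v^*+1-\zeta$ at rate $\zeta^2$, and define $P$ accordingly. This slow stretch lasts $1/\zeta$. As $\zeta\to0$, we get $J\to1$ and $W\to2t_1$. Hence $c_dt_1\to1/2$ and $\hat G\to1/2$.

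**Case (b).** Extend $\pi$ past the end of $C_-$, raising the price at rate $\ell_+$ if $n=0$ and lowering it at rate $\ell_-$ otherwise. Let $P$ have slope $-\ell_-$, and put $x_0=\min(1,\frac{1+m}{2m})$. Let $\phi(x)=\zeta/(\zeta+x)$ on $[0,x_0]$, falling linearly to zero at $x_0+\zeta$. Then $\Delta\le\zeta$.

Put $a=\max(1/2,1/(1+m))$. As $\zeta\to0$, we have $\hat N\to t$ and $\hat S\to1$. Also $\hat qP/\zeta\to\mathbf 1_{(aT_0,T_0)}$ boundedly almost everywhere. Hence $J/\zeta\to-\ln a$, $W\to T_0$, and
$$
\hat G/\zeta\to1-a+\tfrac12\ln a=\kappa(m).
$$

**Conclusion.** In each case, choose $\zeta$ so that $\hat G>0$ and $\hat G>(\beta-\epsilon)\sup_x x\phi(x)$. Since $\hat G$ does not depend on $v^*$, we can next choose $v^*<\epsilon\hat G$. Finally take $\tau$ small. Theorem 4.1(a) keeps $\Delta$ bounded away from zero, while $k^*\to0$ and $U^*\to v^*$. All three inequalities follow. ∎

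## 5 Price Floors Can Create Profitable Cycles

YMW's Theorem 5.1 says that if $D(p^*)<(1+1/m)\lambda_d$, then every floor with
$$
D^{-1}\big((1+1/m)\lambda_d\big)<p_{\rm floor}<p^* \tag{12}
$$
rules out their stable price cycles. The reason is that a sawtooth above such a floor cannot clear its backlog.

A floored platform, however, can clear the backlog by resting at the floor. Let $\pi_{\rm floor}$ agree with $\pi$, except that it holds the price constant when $\pi$ would push it below the floor. YMW note that more complicated collective strategies might survive a floor. The next theorem shows that their threshold strategies already can, and that the floor may make them profitable.

**Theorem 5.1.** *For every $v^*>0$, there is a market with this $v^*$ and with $\lambda_d=\ell_\pm=1$ and $c_r=0$, satisfying (3) and the hypothesis of YMW's Theorem 5.1, in which:*

*(a) without a floor, every $\pi$-cycle has $G<0$;*

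*(b) for every floor in the lowest quarter of the interval (12), a threshold strategy generates a stable cycle under $\pi_{\rm floor}$ with $G>1/100$.*

Since $U^*<v^*$, the relative gain can be arbitrarily large. The new cycle is not a sawtooth, so there is no conflict with YMW's theorem.

*Proof.* Take $\lambda_r=2$, $c_d=3/14$ and a small $\zeta<v^*$. Choose $\tau$ so that $n^*,\eta^*,k^*<\zeta$. Above $v^*$, define $D$ as in case (c) of Section 4.3. Below $v^*$, let $D$ rise linearly to $D(v^*-\zeta)=2$. Then $p^*=v^*$, both of YMW's conditions hold, and (12) is the interval $(v^*-\zeta,v^*)$.

(a) In a sawtooth, drivers are online for half the period. Periodicity forces $q=2$ throughout that half, so all prices are at most $v^*-\zeta$. Hence $U<v^*-\zeta<U^*$.

(b) Let $\Lambda=D(p_{\rm floor})\in[7/4,2)$. Take $\bar p=v^*+1$ and any positive $\underline p<p_{\rm floor}$. Start at the floor with $N(t_0)=n_+(p_{\rm floor})\in[n^*,n^*+\zeta]$ drivers, all offline. The path has three stages.

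1. Since $n_-\ge n^*-\xi>0$ up to $\bar p$, the price rises to $\bar p$. This takes time $1+O(\zeta)$.
2. Drivers come online, and the price falls to the floor in time $1+O(\zeta)$. Meanwhile $N=1+O(\zeta)$, which is above both switching curves.
3. The price rests at the floor. It exceeds $\underline p$ and is not rising, so drivers stay online. Their number falls at rate $\Lambda-1$ until it equals $N(t_0)$.

The state is now on $C_+$, so the price starts to rise and the threshold strategy sends everyone offline. This closes the cycle.

Let $\zeta\to0$. The following limits are uniform in $\Lambda$. A driver present at $t_0$ expects a surcharge over $v^*$ of $J=1/e$ during the period. She reaches stage 3 with probability $1/e$. Her expected wait in that stage is then
$$
\int_0^1N^{\Lambda/(\Lambda-1)}\frac{dN}{\Lambda-1}=\frac1{2\Lambda-1}\ge\frac13.
$$
So her expected wait over the period is $W\ge2-2/(3e)$. Since $e>8/3$, we have $c_dW\ge3/7-1/(7e)>J$. As in Section 4.3, Lemma 3.3 gives stability for small $\zeta$. Finally,
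$$
G\to\frac{\frac12-c_d\big(\frac32+\frac1{2(\Lambda-1)}\big)}{2+\frac1{\Lambda-1}}\ge\frac{1/28}{10/3}>\frac1{100}.\qquad∎
$$

## 6 Discussion & Concluding Remarks

Without regularity, YMW's density condition does not make price cycles self-defeating. What survives in dense markets is a cap on the drivers' share of the ironing gap, and the pricing policy determines that cap. At equal rates, letting the price keep rising whenever no driver is online almost doubles it. Letting a surge decay slowly raises it to one half.

Our constants are worst cases as $k^*/\Delta\to0$, and the examples choose $c_d$ and tune the value distribution to the density. When $\Delta=0$, Theorem 4.1 gives only $G<k^*$, so it complements YMW's theorem and does not imply it. We have not treated cycles with several offline phases per period, or with only some drivers offline. The tight share under $\pi_{\rm floor}$, which is at most $1/2$ by Theorem 4.1(a), also remains open.

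## A Proof of Lemma 4.5

All integrals are over $[0,1]$. Let $Z=N-N_0$. By Lemma 3.2, $Z$ is concave and non-decreasing, with $Z(t)\le\min(t,B)$. Since $SM=N-N_0S$,
$$
\bar w=\int Z+N_0(1-w). \tag{13}
$$
Let $X$ be the dispatch time, truncated at 1, of a driver present at time 0. Then $\mathbb EX=w$. We use the identity $S=yS-NS'$ in two ways.

**Case 1: $w\le1/2$.** Integration by parts and Jensen's inequality give
$$
w\le N_0+2\int yS=N_0+2\,\mathbb EZ(X)\le N_0+2Z(w).
$$
Concavity and monotonicity give $\int Z\ge Z(w)(1-w/2)$. By (13),
$$
\bar w\ge Z(w)(1-w/2)+N_0/2\ge w/2-wZ(w)/2.
$$
Thus $g\le Z(w)/2\le B/2$.

**Case 2: $w\ge1/2$.** Multiply the identity by $1-t$ and integrate by parts:
$$
\int(1-t)S=N_0(1-w)+2\int(1-t)yS-\int SZ.
$$
Substitute this into (13), and use $\int Z=\int(1-t)y\ge\int(1-t)yS$. This gives
$$
\bar w\ge\int S\,\big[(1-t)(1-y)+Z\big]=\mathbb E\big[X-X^2/2-(1-X)Z(X)\big].
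$$
Since $Z(t)-t/2\le B/2$,
$$
gw=w/2-\bar w\le\mathbb E\big[(1-X)(Z(X)-X/2)\big]\le(1-w)B/2\le wB/2.\qquad∎
$$

## B Proof of Theorem 4.1(c)

Write $\gamma=\gamma(m)$. All implied constants depend only on $m$. By Lemma 4.3 we may assume
$$
g>\gamma\delta+L/2. \tag{14}
$$
Since $w(t)\ge\max(0,w-t)$, we have $\bar w\ge w^2/2$. As $w\ge s$,
$$
g\le(1-w)/2\le(1-s)/2. \tag{15}
$$
Hence $L<1$ and $\delta=O(1)$. By (7) and $B\ge s_0$, also $\nu=O(1)$. Let $\varepsilon=\int_s^1y$ be the accumulation of drivers during the descent.

**Step 1: $\Pi g\varepsilon\le k^*$.** We begin in the original units. The policy raises the price to $\bar p$ with no drivers online, so $n_->0$ on $(p^*,\bar p)$. In the online phase, $N\ge n_-(p)$ at these prices.

It follows that $p^\circ\ge p^*$. Otherwise the price would pass $p^*$ before $t^*$ with $N\ge n^*$, giving $v\le v^*$ too early.

More drivers mean more demand, so $\dot N\le\frac d{dt}n_-(p(t))$ on $(t_1,t^*)$. By (2), $N(t^*)-N(t_1)\le n^*$. Equivalently, $\Pi\varepsilon\le\ell_-n^*$.

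Now return to the units of Section 4.2. All trips in $[1,1+L]$ pay at least $-L\ge\tilde u(0)$, so $\tilde u(1)\ge\tilde u(0)-cL$. Substituting in (8) at $t=0$,
$$
0\ge(1-S(1))\,\tilde u(0)\ge1-w-c(w+L).
$$
Thus $1-w\le2c$, and (15) gives $g\le c$. So $\Pi g\varepsilon\le c\,\ell_-n^*=c_dn^*\le k^*$.

**Step 2: $g\le g_0(s)+O(\varepsilon)$,** where
$$
g_0(s)=\frac12-\frac{1-s/2}{2-e^{1-1/s}}=(1-s)\,\gamma\Big(\frac{1-s}s\Big)>0.
$$
Replace $q$ on $[0,1]$ by $\mathbf 1_{[s,1]}$, keeping $N_0$. Since $N\ge s_0$ on $[s,1]$, this changes $\rho$ by $O(\varepsilon)$ in $L^1$. Since $w\ge s_0$, it changes $g$ by $O(\varepsilon)$.

After the replacement the dispatch rate is constant on $[s,1]$. Put $z=(1-s)/(N_0+s)$ and $\omega=(1-e^{-z})/z$. Direct integration gives
$$
g=\frac{(1-s)(1-\omega)}{s+(1-s)\omega}\Big(\frac s2-(1-s)\chi(z)\Big),\qquad \chi(z)=\frac1z-\frac\omega{2(1-\omega)}.
$$
The first factor is positive and increasing in $z$. The second is also increasing, because
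$$
\begin{aligned}
-2z^2\big((z-1)e^z+1\big)^2\chi'(z)&=(z^2-4z+2)e^{2z}+(z^3+z^2+4z-4)e^z+2\\
&=\sum_{j\ge6}(j-1)\big[2^{j-2}(j-8)+j^2-j+4\big]\frac{z^j}{j!}.
\end{aligned}
$$
The bracket equals 2 at $j=6$ and 14 at $j=7$, and it is positive for $j\ge8$.

Now $z\le(1-s)/s$, and at this endpoint the product equals $g_0(s)>0$. So the product is at most $g_0(s)$.

**Step 3: $g-L/2\le\gamma\delta+O(\sqrt\varepsilon)$.** We have $g_0(s_0)=\gamma(1-s_0)$ and $g_0'\le1/2$. Also $\gamma\le m/4$, since $e^m-1-m\le m^2e^m/2$. Therefore
$$
g_0(s)-\gamma(1-s)\le(\tfrac12+\gamma)(s-s_0)\le\frac{s-s_0}{2s_0}=\frac L2.
$$
By (6), $1-t-\delta\le(1+\nu)y$ on $[s,1]$. If $s<1-\delta$, integrate this over $[s,1-\delta]$. In either case,
$$
1-s\le\delta+\sqrt{2(1+\nu)\varepsilon}. \tag{16}
$$
Combining these bounds with Step 2 proves the claim.

**Step 4: conclusion.** By (14) and (15), $s-s_0\le L<1-s$, so $1-s>(1-s_0)/2$. By (16), there is an $\varepsilon_0>0$, depending only on $m$, such that $\delta\ge(1-s_0)/4$ whenever $\varepsilon\le\varepsilon_0$.

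If $\varepsilon>\varepsilon_0$, Step 1 gives $\Gamma\le\Pi g\le k^*/\varepsilon_0$.

Otherwise $\Pi=\Delta/\delta=O(\Delta)$. Since $g>\gamma\delta$, Step 1 also gives $\Pi\varepsilon=O(k^*)$. By Lemma 4.3 and Step 3,
$$
\Gamma\le\gamma\Delta+O(\Pi\sqrt\varepsilon)=\gamma\Delta+O(\sqrt{\Delta k^*}).
$$
In both cases, $G<\Gamma+k^*$ completes the proof. ∎
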